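# A Short Convergence Proof for Approximate Dynamic Programming in Concave Single Asset Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nascimento & Powell (2007) showed that their pure exploitation algorithm learns, with probability one, the optimal slopes and decisions at the states it visits infinitely often. We give a short proof of this theorem under weaker hypotheses. Upper bounds on the slopes are proved from right to left and lower bounds from left to right. In this order, the projection cannot spoil the bound being proved, and a single scalar inequality gives convergence. The only outside result needed is the convergence of $L^2$-bounded martingales.

## 1 Introduction

We give a short proof of the main theorem of Nascimento & Powell (2007), referred to below as NP. The theorem concerns a single asset managed over a finite horizon, under exogenous Markov information whose law is unknown. The optimal value functions are concave and piecewise linear in the asset level, as happens in inventory control, cash management and the purchase of forward contracts.

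The SPAR-MultiPeriod algorithm of NP always acts greedily with respect to its current value functions. It smooths new observations into the two slopes next to the level it reaches, and then restores concavity by a projection. Three features complicate the analysis. The observations are biased, because they use estimates for the next period. Some states are eventually never visited. Finally, the projection may overwrite a slope infinitely often.

Related projections are studied by Topaloglu & Powell (2003), Powell et al. (2004) and Kunnumkal & Topaloglu (2010). For the multistage problem, NP adapt the shrinking bounds of Tsitsiklis (1994) and Bertsekas & Tsitsiklis (1996). Inside a backward induction on time, they run an induction on the bounds and another on the iterations, using four auxiliary stochastic sequences. This gives each bound only at slopes that the projection pushes in the adverse direction finitely often. A second argument, with further inductions, reaches the other slopes.

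The same scheme is used for a special case in Nascimento & Powell (2009), and Jiang & Powell (2015) adapt it to monotone value functions when all states are explored. Nascimento & Powell (2013) treat storage problems, again under a technical condition. Liang et al. (2026) obtain regret bounds for pure exploitation, but for algorithms that estimate the exogenous transition law. We know of no proof of the theorem that avoids the scheme just described.

Our proof has no induction on the bounds and does not classify slopes by how often they are projected. Its ingredients are known. The backward induction on time comes from NP, as does the observation that the projection passes bounds between neighboring slopes, which underlies their Lemma 3. Adding the tail of the noise series to the iterate is the perturbed state device of stochastic approximation (see Kushner & Yin (2003)). Recursions in which an error either is small or contracts go back to Dvoretzky (1956) and Derman & Sacks (1959). The simplification comes from treating the slopes in order from the outset, so that one inequality covers both smoothing and projection.

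We contribute: a) a short, self-contained proof of the convergence of the slopes, from weaker hypotheses than those of NP; b) a proof of the optimality of the decisions that needs no subdifferential calculus; and c) a verification of our hypotheses for the inventory system of NP, with arbitrary replenishment bounds.

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the convergence analysis, with its short auxiliary proofs in the appendix. Section 5, on which the main proof does not depend, treats the inventory system. Section 6 concludes.

## 2 The Problem Class and Its Model

The periods are $t=0,\dots,T$ and the discount factor is $\gamma\in(0,1]$. The information $W_t$ is an exogenous Markov chain with values in finite sets $\mathcal W_t$. We write $R_t\in\{0,\dots,B_t\}$ for the asset level after the decision at time $t$, where $B_t\ge1$, and $R_{-1}$ for the initial level.

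Given $R_{t-1}=R$ and $W_t=W$, a decision $x$ is chosen from a nonempty bounded convex set $\mathcal X_t(R,W)\subset\mathbb R^l$. It earns a contribution $C_t(R,W,x)$, affine in $x$, and *leads to* the level $g_t(R,W)+A\cdot x\in[0,B_t]$. Here $g_t$ is integer valued and $A\in\mathbb Z^l$. The pre-decision level of NP is a function of $(R,W)$ and is absorbed in this notation.

Slopes are indexed by $\mathcal S_t=\mathcal W_t\times\{1,\dots,B_t\}$. A vector $v\in\mathbb R^{\mathcal S_t}$ defines continuous functions $V(W,\cdot)$ on $[0,B_t]$ that vanish at $0$ and have slope $v(W,R)$ on $[R-1,R]$. They are concave exactly when $v$ lies in the closed set $\mathcal C_t$ of vectors that are nonincreasing in $R$. Define

$$
\begin{aligned}
F_t(R,W,v,x)&=C_t(R,W,x)+\gamma V\big(W,\,g_t(R,W)+A\cdot x\big),\\
\Phi_t(R,W,v)&=\sup_{x\in\mathcal X_t(R,W)}F_t(R,W,v,x),\\
\hat G_t(R,W,v)&=\Phi_t(R,W,v)-\Phi_t(R-1,W,v).
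\end{aligned}
$$

All three are Lipschitz in $v$. A decision attaining the supremum is called a *maximizer for $v$ at $(R,W)$*. As in NP, an integer maximizer is assumed to exist when $v\in\mathcal C_t$.

By Bellman's equation, the slopes of the optimal post-decision value functions satisfy

$$
v_T^*=0,\qquad v_t^*(W,R)=\mathbb E\big[\hat G_{t+1}(R,W_{t+1},v^*_{t+1})\mid W_t=W\big], \tag{1}
$$

and the optimal decisions are the maximizers for $v_t^*$. The defining property of the class is concavity:

$$
v_t^*\in\mathcal C_t,\qquad t=0,\dots,T. \tag{2}
$$

## 3 The SPAR-MultiPeriod Algorithm

Let $J_t(W,R)=\{(W,R),(W,R+1)\}\cap\mathcal S_t$ index the slopes on the two sides of level $R$. At time $t$ of iteration $n$, the algorithm reaches a state $(W_t^n,R_t^n)$ and samples the slopes in $J_t^n=J_t(W_t^n,R_t^n)$. Figure 1 lists its steps.

---

**STEP 0:** Fix $\bar v_t^0\in\mathcal C_t$ for $t<T$. Let $\bar v_T^n=0$ for all $n$. Start with $n=1$.

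**STEP 1:** Observe $R_{-1}^n$ and $W_0^n$. Carry out steps 2 and 3 for $t=0,\dots,T$.

**STEP 2:** Choose an integer maximizer $x_t^n$ for $\bar v_t^{n-1}$ at $(R_{t-1}^n,W_t^n)$. Let $R_t^n$ be the level it leads to.

**STEP 3:** If $t<T$:

- **3a:** Observe $W_{t+1}^n$, which gives the sample slopes $\hat v_{t+1}^n(R)=\hat G_{t+1}(R,W_{t+1}^n,\bar v_{t+1}^{n-1})$.
- **3b:** For $S=(W,R)\in\mathcal S_t$, let $z_t^n(S)=(1-\bar\alpha_t^n(S))\,\bar v_t^{n-1}(S)+\bar\alpha_t^n(S)\,\hat v_{t+1}^n(R)$.
- **3c:** Obtain $\bar v_t^n$ from $z_t^n$ by the projection (3).

**STEP 4:** Replace $n$ by $n+1$ and return to step 1.

Figure 1: The algorithm of NP.

---

The projection changes only slopes with $W=W_t^n$. Write $r=R_t^n$, $z=z_t^n(W_t^n,\cdot)$ and $v=\bar v_t^n(W_t^n,\cdot)$. Then

$$
v(R)=\begin{cases}
\frac12\big(z(r)+z(r+1)\big), & R\in\{r,r+1\},\ 1\le r<B_t,\ z(r)<z(r+1),\\
\max\{z(R),v(r)\}, & R<r,\\
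\min\{z(R),v(r+1)\}, & R>r+1,\\
z(R), & \text{otherwise.}
\end{cases} \tag{3}
$$

It remains to fix the probabilistic setting. Let $\mathcal F_t^n$ be the history up to and including the decision $x_t^n$. Given $\mathcal F_t^n$, the sample $W_{t+1}^n$ follows the transition law of the chain from $W_t^n$.

The states form a finite set, so the accumulation points of $\{(W_t^n,R_t^n)\}_n$ are the states visited infinitely often. Let $\bar{\mathcal S}_t^*$ be the union of $J_t(W,R)$ over these states. This random set consists of the slopes that are sampled infinitely often. For $t<T$, the stepsizes satisfy

$$
\bar\alpha_t^n(S)\in[0,1]\text{ is }\mathcal F_t^n\text{-measurable and vanishes unless }S\in J_t^n, \tag{4}
$$

$$
\sum_n\bar\alpha_t^n(S)^2<\infty\quad\text{and}\quad\sum_n\bar\alpha_t^n(S)=\infty\quad\text{for all }S\in\bar{\mathcal S}_t^*,\quad\text{a.s.} \tag{5}
$$

NP also ask for a deterministic bound on the first series and for equal stepsizes on $J_t^n$. We need neither.

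By (3) and (4), $\bar v_t^n\in\mathcal C_t$ for all $n$. All approximate and sample slopes are bounded by a deterministic constant. Indeed, a bound on the vectors $\bar v_{t+1}^n$ gives one on $\hat v_{t+1}^n$, and steps 3b and 3c only average and copy values. Backward induction from $\bar v_T^n=0$ applies.

**Remark.** NP display the series in (5) at an accumulation point $(W^*,R^*)$, but use them at $(W^*,R^*+1)$ as well, in their Lemma 1 and equation (37). The theorem requires this reading. Take $T=1$, one information state, zero contributions, feasible levels $0,\dots,3$ and $\bar v_0^0=(0,0,-1)$. Break ties by alternating between levels 1 and 2, with stepsizes $1/n$ and $2^{-n}$ respectively. The stepsize series diverges at slopes 1 and 2, yet slope 3 has a negative limit while $v^*=0$.

## 4 Convergence Analysis

Our goal is to show that, almost surely,

$$
\bar v_t^n(S)\to v_t^*(S)\qquad\text{for all }S\in\bar{\mathcal S}_t^* \tag{6}
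$$

and all $t$, and to deduce that every decision taken infinitely often at a state is optimal there. Throughout, "for large $n$" means for all $n$ beyond an index that may depend on the sample path.

### 4.1 Outline of the Proofs

Suppose we want to keep a slope asymptotically below a number $c>v_t^*(S)$. The projection can raise this slope only to the value of a sampled slope on its right. If the upper bound is already known on the right, then by (2) that value is eventually below $c$. At all other iterations, smoothing shrinks the excess over $c$, apart from a noise term whose series converges. Working from right to left therefore gives all the upper bounds, and working from left to right gives the lower bounds.

### 4.2 Dynamic Programming Operator and Hypotheses

For $v=(v_0,\dots,v_T)$, let $(Hv)_T=0$ and

$$
(Hv)_t(W,R)=\mathbb E\big[\hat G_{t+1}(R,W_{t+1},v_{t+1})\mid W_t=W\big],\qquad t<T.
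$$

NP state their theorem in terms of the deterministic sequences

$$
L^{k+1}=\tfrac12(L^k+HL^k),\qquad U^{k+1}=\tfrac12(U^k+HU^k).
$$

These vanish at $t=T$. For $t<T$ they start from $L_t^0=v_t^*-2B$ and $U_t^0=v_t^*+2B$, where $B$ bounds the slopes. The hypotheses of their Theorem 1 include the following two.

**(A1)** For $t<T$ and all $k$, $L_t^k<v_t^*<U_t^k$ componentwise, and both sequences converge to $v_t^*$.

**(A2)** Almost surely, for all $k$ and $t<T$: if $L_{t+1}^k\le\bar v_{t+1}^{n-1}\le U_{t+1}^k$ on $\bar{\mathcal S}_{t+1}^*$ for large $n$, then $(HL^k)_t\le(H\bar v^{n-1})_t\le(HU^k)_t$ on $J_t^n$ for large $n$.

Condition (A1) is their (21). Condition (A2) is their technical assumption (28)–(30), without the requirement that premise and conclusion start at the same iteration. Their further hypotheses (19) and (20) are not needed. For convergence we use only the following *vanishing bias* condition.

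**(VB)** Almost surely, for all $t<T$: if (6) holds at time $t+1$, then

$$
\max_{S\in J_t^n}\big|(H\bar v^{n-1})_t(S)-v_t^*(S)\big|\to0. \tag{7}
$$

**Proposition 1.** *Conditions (A1) and (A2) imply (VB).*

The proofs of this proposition and of the three lemmas below are in the appendix.

### 4.3 Technical Elements

Each of the finitely many slopes outside $\bar{\mathcal S}_t^*$ is sampled finitely often. Hence

$$
J_t^n\subset\bar{\mathcal S}_t^*\qquad\text{for large }n. \tag{8}
$$

When $t<T$ and $S=(W,R)\in\mathcal S_t$ are fixed, we abbreviate

$$
\alpha_n=\bar\alpha_t^n(S),\qquad h_n=(H\bar v^{n-1})_t(S),\qquad \xi_n=\big(\hat v_{t+1}^n(R)-h_n\big)1_{\{S\in J_t^n\}}.
$$

Step 3b then reads

$$
z_t^n(S)=(1-\alpha_n)\,\bar v_t^{n-1}(S)+\alpha_n(h_n+\xi_n). \tag{9}
$$

We say that $S$ is *raised* at iteration $n$ if $\bar v_t^n(S)>z_t^n(S)$, and *lowered* if $\bar v_t^n(S)<z_t^n(S)$.

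### 4.4 Almost Sure Convergence of the Slopes

The second assertion below contains Theorem 1 of NP.

**Theorem 1.** *Consider a problem of section 2 and stepsizes satisfying (4)–(5). Under (VB), the convergence (6) holds almost surely for $t=0,\dots,T$. In particular, it holds under (A1) and (A2), and then, almost surely, for every $k$ and $t$ there is an integer $N_t^{*,k}$ such that*

$$
L_t^k(S)\le\bar v_t^{n-1}(S)\le U_t^k(S)\qquad\text{for all }n\ge N_t^{*,k}\text{ and }S\in\bar{\mathcal S}_t^*. \tag{10}
$$

**Proof.** We use one fact about the noise and one about the projection.

**Lemma 1.** *For all $t<T$ and $S\in\mathcal S_t$, the series $\sum_n\alpha_n\xi_n$ converges almost surely.*

**Lemma 2.** *If $S=(W,R)$ is raised at iteration $n$, then $\bar v_t^n(S)=\bar v_t^n(S')$ for some $S'=(W,R')\in J_t^n$ with $R'>R$. If $S$ is lowered, the same holds with $R'<R$.*

Fix a sample path on which (5), (VB) and the conclusion of lemma 1 hold. We argue by backward induction on $t$. At $t=T$, both sides of (6) vanish. Let $t<T$ and assume (6) at time $t+1$, so that (7) holds.

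**Part 1: upper bounds.** Fix $W$. We show by downward induction on $R$ that

$$
\limsup_n\bar v_t^n(S)\le v_t^*(S)\qquad\text{for }S=(W,R)\in\bar{\mathcal S}_t^*. \tag{11}
$$

Assume (11) for all $(W,R')\in\bar{\mathcal S}_t^*$ with $R'>R$. For the largest $R$, this assumption is empty. Pick $c>v_t^*(S)$ and let

$$
\tau_n=\sum_{m>n}\alpha_m\xi_m,\qquad d_n=\bar v_t^n(S)+\tau_n-c.
$$

By lemma 1, $\tau_n\to0$. Writing $d^+=\max\{d,0\}$, we claim that

$$
d_n^+\le(1-\alpha_n)\,d_{n-1}^+\qquad\text{for large }n. \tag{12}
$$

(i): *$S$ is raised at iteration $n$.* By lemma 2 and (8), for large $n$ we have $\bar v_t^n(S)=\bar v_t^n(S')$, where $S'$ is one of the finitely many slopes covered by the induction hypothesis. By (2), each of these satisfies

$$
\limsup_m\bar v_t^m(S')\le v_t^*(S')\le v_t^*(S)<c.
$$

Since $\tau_n\to0$, it follows that $d_n\le0$ for all large $n$ of this kind.

(ii): *$S$ is not raised at iteration $n$.* By (9) and the identity $\tau_{n-1}=\tau_n+\alpha_n\xi_n$,

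$$
d_n\le z_t^n(S)+\tau_n-c=(1-\alpha_n)\,d_{n-1}+\alpha_n\,(h_n+\tau_{n-1}-c).
$$

If $\alpha_n>0$, then $S\in J_t^n$. Hence (7) and $\tau_n\to0$ make the last term nonpositive for large $n$.

This proves (12). By (5), $\prod_{n\ge N}(1-\alpha_n)=0$ for every $N$, so $d_n^+\to0$. Thus $\limsup_n\bar v_t^n(S)\le c$, and letting $c\downarrow v_t^*(S)$ gives (11).

**Part 2: lower bounds.** Repeat the argument with upward induction on $R$, with $c<v_t^*(S)$ and with $d_n=c-\bar v_t^n(S)-\tau_n$. If $S$ is lowered, it takes the value of a sampled slope on its left, so $d_n\le0$ for large $n$. Otherwise,

$$
d_n\le(1-\alpha_n)\,d_{n-1}+\alpha_n\,(c-h_n-\tau_{n-1}).
$$

Hence (12) holds again, and $\liminf_n\bar v_t^n(S)\ge v_t^*(S)$. This establishes (6) at time $t$.

Under (A1) and (A2), proposition 1 supplies (VB). For $t<T$, (10) then follows from (6), the strict inequalities in (A1) and the finiteness of $\bar{\mathcal S}_t^*$. For $t=T$, all its terms vanish. $\square$

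### 4.5 Optimality of the Decisions

Theorem 2 of NP follows because the optimality of a decision depends on only two slopes.

**Theorem 2.** *Under either set of hypotheses of theorem 1, the following holds almost surely for every $t$. If $(R^*,W^*,\bar v^*,x^*)$ is an accumulation point of $\{(R_{t-1}^n,W_t^n,\bar v_t^{n-1},x_t^n)\}_n$, then $x^*$ is a maximizer for $v_t^*$ at $(R^*,W^*)$.*

**Proof.** We use the following locality property.

**Lemma 3.** *Let $x\in\mathcal X_t(R,W)$ lead to the integer level $y$, and let $v,v'\in\mathcal C_t$ agree on $J_t(W,y)$. Then $V(W,\cdot)-V'(W,\cdot)$ is constant on $[y-1,y+1]\cap[0,B_t]$. Moreover, $x$ is a maximizer for $v$ at $(R,W)$ if and only if it is one for $v'$.*

States and integer decisions range over finite sets. So there is a subsequence along which $(R_{t-1}^n,W_t^n,x_t^n)=(R^*,W^*,x^*)$ and $\bar v_t^{n-1}\to\bar v^*\in\mathcal C_t$. By continuity, $x^*$ is a maximizer for $\bar v^*$.

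Let $y^*$ be the level to which $x^*$ leads. The state $(W^*,y^*)$ is visited infinitely often, so (6) gives $\bar v^*=v_t^*$ on $J_t(W^*,y^*)$. Lemma 3 finishes the proof. $\square$

There are finitely many triples $(R,W,x)$ and the slopes are bounded. Theorem 2 therefore implies that, almost surely, the algorithm takes only finitely many suboptimal decisions.

## 5 An Inventory System Application

NP verify their technical assumption for an inventory system whose replenishment bound is large enough (their condition (48)), and remark that the general case needs more work. We verify (VB) for every bound.

### 5.1 Problem Description

The information $W=(P^s,P^r,D)$ consists of a selling price, a replenishment price and a nonnegative integer demand. With $R$ units in stock, the manager sells $x_1\in[0,\min(D,R)]$ and orders $x_2\in[0,M_t]$, where $M_t$ is a nonnegative integer. The contribution is $P^sx_1-P^rx_2$ and the new level is $R-x_1+x_2$. We take $B_t=B_{t-1}+M_t$.

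### 5.2 Problem Class Properties

The second statement below is proved by an exchange argument of the kind standard in discrete convex analysis (Murota (2003)).

**Proposition 2.** *The inventory system belongs to the class of section 2. Moreover, let $v\in\mathcal C_t$, and let $R,R'\in\{0,\dots,B_{t-1}\}$ satisfy $|R-R'|\le1$. If an integer maximizer for $v$ at $(R,W)$ leads to $y$, then some maximizer for $v$ at $(R',W)$ leads to a level in $[y-1,y+1]$.*

**Proof.** The lines $x_2-x_1\in\mathbb Z$ cut the feasible rectangle into cells with integer vertices, and $F_t$ is affine on each cell. Hence integer maximizers exist. For $v\in\mathcal C_t$, the function $F_t$ is jointly concave on the convex set of feasible real pairs $(R,x)$. Thus $\Phi_t$ is concave in $R$, and (2) follows from (1) by backward induction.

Let $x$ and $x'$ be integer maximizers at $(R,W)$ and $(R',W)$, leading to $y$ and $y'$. Suppose that $y'\ge y+2$.

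(i): If $x_2'>x_2$, then $(x_1,x_2+1)$ and $(x_1',x_2'-1)$ are feasible at $R$ and $R'$ respectively.

(ii): If $x_2'\le x_2$, then $R'-x_1'\ge R-x_1+2\ge2$, and so $x_1\ge x_1'+1$. Thus $(x_1-1,x_2)$ and $(x_1'+1,x_2')$ are feasible at $R$ and $R'$ respectively.

In both cases, the new decisions lead to $y+1$ and $y'-1$, and their total contribution is unchanged. Concavity gives

$$
V(W,y+1)+V(W,y'-1)\ge V(W,y)+V(W,y'),
$$

so both new decisions are maximizers. The roles of the two problems can be interchanged. Hence, as long as $|y'-y|\ge2$, we can keep $x$ and replace $x'$ by an integer maximizer whose level is one unit closer to $y$. $\square$

### 5.3 Assumptions Verification

**Proposition 3.** *The inventory system satisfies (VB). Hence (6) and theorem 2 hold for it under (4)–(5) alone.*

**Proof.** We use Lévy's conditional Borel–Cantelli lemma (Williams (1991), Theorem 12.15): if $\{\mathcal G_n\}$ is a filtration and $E_n\in\mathcal G_{n+1}$, then, almost surely, $\sum_n\mathbb P(E_n\mid\mathcal G_n)=\infty$ implies that infinitely many $E_n$ occur.

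With $\mathcal G_n=\mathcal F_t^n$, this gives the following almost surely. Whenever $(W,R)$ is visited infinitely often at time $t$ and $\mathbb P(W_{t+1}=W'\mid W_t=W)>0$, we have $(W_t^n,R_t^n,W_{t+1}^n)=(W,R,W')$ infinitely often.

Fix such a path and such a triple, and assume (6) at time $t+1$. Some decision $x^*$ is taken infinitely often at $(R,W')$. Let it lead to $y^*$. The proof of theorem 2 at time $t+1$ uses (6) only at that time, so $x^*$ is a maximizer for $v_{t+1}^*$.

Let $v\in\mathcal C_{t+1}$ be any accumulation point of $\{\bar v_{t+1}^n\}_n$. It agrees with $v_{t+1}^*$ on $J_{t+1}(W',y^*)$. By lemma 3, $x^*$ is also a maximizer for $v$.

Consider the levels $R'$ with $|R'-R|\le1$. By proposition 2, both $\Phi_{t+1}(R',W',v)$ and $\Phi_{t+1}(R',W',v_{t+1}^*)$ can be computed over the decisions that lead to $[y^*-1,y^*+1]$. By lemma 3, the two objectives differ there by a constant that does not depend on $R'$. This constant cancels in differences, so

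$$
\hat G_{t+1}(r,W',v)=\hat G_{t+1}(r,W',v_{t+1}^*)\qquad\text{for }(W,r)\in J_t(W,R).
$$

The slopes are bounded, $\hat G_{t+1}$ is continuous and $v$ was an arbitrary accumulation point. Therefore $\hat G_{t+1}(r,W',\bar v_{t+1}^{n-1})\to\hat G_{t+1}(r,W',v_{t+1}^*)$. Averaging over $W'$ gives $(H\bar v^{n-1})_t\to v_t^*$ on $\bar{\mathcal S}_t^*$. Together with (8), this is (7). $\square$

## 6 Conclusions

The convergence theorem of NP reduces to the inequality $d_n^+\le(1-\alpha_n)d_{n-1}^+$. The projection passes overestimates only to the left and underestimates only to the right. Once the slopes are treated in the matching order, it does not matter how often the projection acts.

The bounding sequences and the technical assumption of NP serve only to make the bias of the sampled slopes vanish. For the general class, our theorem retains this weaker condition as a hypothesis. For the inventory system it always holds.

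## A Appendix

**Proof of proposition 1.** Assume (6) at time $t+1$ and fix $k$. The premise of (A2) holds by the strict inequalities in (A1) if $t+1<T$, and trivially if $t+1=T$. So, for large $n$, the maximum in (7) is at most

$$
\max\big\{\|(HL^k)_t-v_t^*\|_\infty,\ \|(HU^k)_t-v_t^*\|_\infty\big\}.
$$

Since $HL^k=2L^{k+1}-L^k$ and $HU^k=2U^{k+1}-U^k$, this bound tends to zero as $k\to\infty$, by (A1). $\square$

**Proof of lemma 1.** Fix $t$ and $S$. The variable $\xi_n$ is $\mathcal F_t^{n+1}$-measurable and bounded by a constant $b$. Both $\bar v^{n-1}$ and $J_t^n$ are $\mathcal F_t^n$-measurable, so the definition of $H$ gives $\mathbb E[\xi_n\mid\mathcal F_t^n]=0$.

For a positive integer $K$, let $\alpha_n^K=\alpha_n1_{\{\alpha_1^2+\dots+\alpha_n^2\le K\}}$, which is $\mathcal F_t^n$-measurable. The partial sums of $\sum_n\alpha_n^K\xi_n$ form a martingale with second moments at most $Kb^2$. They converge almost surely, as does every martingale bounded in $L^2$ (Williams (1991), Theorem 12.1).

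Finally, $\sum_n\alpha_n^2<\infty$ almost surely. This is (5) when $S\in\bar{\mathcal S}_t^*$, and otherwise only finitely many terms are nonzero. So on almost every path there is a $K$ with $\alpha_n^K=\alpha_n$ for all $n$. $\square$

**Proof of lemma 2.** In (3), a slope can be raised in two ways. Either $R<r$ and $v(R)=v(r)$, or $R=r$ is averaged and $v(r)=v(r+1)$. It can likewise be lowered in two ways. Either $R>r+1$ and $v(R)=v(r+1)$, or $R=r+1$ is averaged and $v(r+1)=v(r)$. $\square$

**Proof of lemma 3.** The functions $V(W,\cdot)$ and $V'(W,\cdot)$ have the same slopes on $[y-1,y+1]\cap[0,B_t]$, which gives the first statement. Hence $F_t(R,W,v,\cdot)$ and $F_t(R,W,v',\cdot)$ differ by a constant on a neighborhood of $x$ in $\mathcal X_t(R,W)$. So $x$ is a local maximizer of one exactly when it is a local maximizer of the other. Both functions are concave on a convex set, so their local maximizers are global. $\square$
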